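\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newcommand{\osc}{\mathop{\rm osc}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\KL}{\mathop{\rm KL}}
\newcommand{\dist}{\mathop{\rm dist}}

\title{Critical Temperatures of Bayes Prediction\\
for an Arbitrary True Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The asymptotic formulas of Bayes learning theory are derived for a fixed true
distribution. They do not tell whether, at a given sample size, prediction is
accurate whatever the true distribution may be. We determine the inverse
temperatures $\beta$ for which it is. If $0<\beta\leq 1/3$, the predictive
distribution of every learning machine with bounded log likelihood ratios
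satisfies a finite sample oracle inequality, with no condition on the true
distribution. Its excess generalization loss is at most of order $(\log M)/n$
for $M$ candidate densities, and of order $(\log n)/n$ for Lipschitz parametric
machines, regular or singular. The constant $1/3$ is exact: for every
$\beta>1/3$ there is a machine made of two coins whose worst excess loss is of
order $1/\sqrt{n}$ for infinitely many $n$. For smooth machines and positive true
densities on a convex body, the critical value is $1/2$ instead.
\end{abstract}

\section{Introduction}

Neural networks, normal mixtures, and other learning machines are nearly always
applied to data whose distribution they cannot represent exactly. It is then
common to raise the likelihood to a power $\beta>0$, the inverse temperature,
before forming the posterior and the predictive distribution \cite{GvO}.
Since the true distribution is unknown, one would like a value of $\beta$
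that is safe for all true distributions at once.

Watanabe \cite{W-reg} studied the case in which the true distribution lies outside
the machine but is regular for it. He showed that his equations of states
\cite{W-sing} remain valid, and that the Bayes generalization loss $B_g$ for $n$
samples satisfies
\begin{equation}\label{eq:intro}
E[B_g]=S+\frac{d}{2n\beta}
+\Bigl(1-\frac{1}{\beta}\Bigr)\frac{\mbox{tr}(IJ^{-1})}{2n}+o\Bigl(\frac1n\Bigr).
\end{equation}
Here $S$ is the smallest log loss in the machine, $d$ is the number of parameters,
and $\mbox{tr}(IJ^{-1})\geq0$ is Takeuchi's penalty, which can be arbitrarily
large. He concluded that the better of Bayes and maximum likelihood estimation
depends on the true distribution. Formula (\ref{eq:intro}) also suggests that every
$\beta\leq1$ is safe, because the coefficient of the penalty is then not positive.
However, the remainder is not uniform in the true distribution. Other powers of
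$n$ appear when the loss is too flat at its minimum \cite{W-ren} or when the
optimal distribution is not unique \cite{NW}.

Uniform bounds have been studied in the theory of aggregation. They are
classical for the average of the predictive distributions over all sample sizes
\cite{Catoni04,Yang}; bounds at a single sample size were asked for in \cite{GK}.
The closest earlier results are due to Catoni \cite[Chapter 4]{Catoni04} for the log
loss, and to H{\o}gsgaard, Rebeschini, and Wegel \cite{HRW} for bounded, Lipschitz,
strongly convex losses. The latter answered a question of Lecu\'e and Mendelson
\cite{LM}, who had shown that exponential weights are suboptimal at low
temperature. In both results the admissible $\beta$ tends to zero as the range of
the loss grows. They therefore leave open whether one positive $\beta$ serves for
all machines.

In this paper we show that such a $\beta$ exists, and we find the largest one.\\
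(1) If $\beta\leq1/3$, the predictive distribution attains the fast rate uniformly
over all true distributions. No parametrizability, regularity, renormalizability,
or uniqueness of the optimal distribution is assumed (Theorem \ref{th:1}).\\
(2) If $\beta>1/3$, this fails already for a machine with two parameter values and
binary data (Theorem \ref{th:2}).\\
(3) For smooth machines and continuous data with a positive density, the fast
rate holds if $\beta<1/2$. It fails for every $\beta>1/2$, including $\beta=1$,
as soon as some positive density has finitely many optimal distributions and more
than one (Theorem \ref{th:3}).

The proofs rest on an exact integral form of the equations of states. The main new
step shows that the averaged functional variance, regarded as a function of the
weight of one sample, cannot decrease much when that weight is increased by $\beta$.

Section 2 gives the framework and Section 3 the main results. Section 4 states
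four lemmas, which are proved in the Appendix. The theorems are proved in
Section 5. Sections 6 and 7 contain the discussion and the conclusion.

\section{Background}

\subsection{Bayes learning}

Let ${\cal X}$ and $W$ be measurable spaces. A learning machine is a jointly
measurable family of positive probability densities $p(x|w)$ on ${\cal X}$,
indexed by $w\in W$. A prior $\varphi$ is a probability measure on $W$.
The training samples $X_1,X_2,\ldots$ and the test sample $X$ are independent and
have a common law $q$, the true distribution. We write $E_X$ for the expectation
over $X$ and $E$ for the expectation over all random variables.

Fix $w_*\in W$ and put
\[
\ell(x,w)=\log\frac{p(x|w)}{p(x|w_*)},\quad
L(w)=-E_X[\ell(X,w)],\quad
L_n(w)=-\frac1n\sum_{i=1}^n\ell(X_i,w).
\]
Using $\ell$ in place of $\log p$ shifts all average losses by the same constant,
and it avoids any integrability condition on $\log p(X|w_*)$.
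For $0<\beta<\infty$ the posterior distribution is
\[
\rho_n(dw)\propto\exp(-n\beta L_n(w))\,\varphi(dw),
\]
and $\langle\;\;\rangle_n$ denotes its expectation. The predictive distribution is
$\langle p(x|w)\rangle_n$. The Bayes generalization loss and the Gibbs
generalization and training losses are
\[
B_g=-E_X[\log\langle e^{\ell(X,w)}\rangle_n],\qquad
G_g=\langle L\rangle_n,\qquad G_t=\langle L_n\rangle_n .
\]
Let $S=\inf_wL(w)$. A density $p(\cdot|w)$ with $L(w)=S$ is called an
{\it optimal distribution}. Our object is the excess generalization loss
\[
R_n=R_n(q)=E[B_g]-S .
\]
It may be negative, because the predictive distribution need not belong to the
machine.

\subsection{Notations}

We measure the distance between two parameters by
\[
\dist(w,w')=\sup_x|\ell(x,w)-\ell(x,w')|.
\]
Except in part (4) of Corollary \ref{cor:1}, we assume that
\begin{equation}\label{eq:b}
\dist(w,w')\leq b\qquad(w,w'\in W)
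\end{equation}
for some $b\geq1$. This is a condition on the machine only. Let $N(\epsilon)$ be
the smallest number of cells in a measurable partition of $W$ into sets of diameter
at most $\epsilon$, and put $H(\epsilon)=1+\log N(\epsilon)$.

Let $K(w)=L(w)-S$, so that $0\leq K\leq b$. For $t>0$ define
\[
\pi_t(dw)\propto e^{-tK(w)}\varphi(dw),\quad
F(t)=-\log\int e^{-tK}d\varphi,\quad
U(t)=\int K\,d\pi_t .
\]
Thus $U(t)$ is the mean excess loss of a posterior without sampling noise.
Up to the constant $S$, it is the local entropic complexity of \cite{MVZ}.
Since $U=F'$ is nonincreasing and $F(0)=0$,
\begin{equation}\label{eq:UF}
U(t)\leq\frac{F(t)}{t},\qquad U(t)\leq\frac{2}{t}\{F(t)-F(t/2)\}.
\end{equation}

We say that the machine and the prior satisfy {\it condition} (P) if $W$ is a compact
subset of ${\bf R}^d$ and, for some $\Lambda,\varphi_0>0$,
\begin{align}
\dist(w,w')&\leq\Lambda|w-w'| &&(w,w'\in W),\nonumber\\
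\varphi(\{w';|w'-w|\leq r\})&\geq\varphi_0r^d &&(w\in W,\;0<r\leq1).\label{eq:mass}
\end{align}
No identifiability is required. By restricting the integral in $F(t)$ to the ball of
radius $1/(1+t\Lambda)$ around a minimizer of $L$, we get for every $q$
\begin{equation}\label{eq:P}
U(t)\leq\frac{1+d\log(1+t\Lambda)-\log\varphi_0}{t},\qquad
N(\epsilon)\leq\Bigl(1+\frac{c_W\Lambda}{\epsilon}\Bigr)^d,
\end{equation}
where the second bound comes from a cubic grid and $c_W$ depends only on $W$.

Finally, $y_+=\max(y,0)$ and $\osc h=\sup h-\inf h$. The {\it tilt} of a
probability measure $\rho$ by a function $h$ is the probability measure
proportional to $e^h\rho$.

\subsection{Equations of states for a fixed true distribution}

We recall known results as motivation; the proofs below do not use them.
In the parametrizable case \cite{W-sing}, the regular case \cite{W-reg}, and the
renormalizable case \cite{W-ren}, there are constants $\lambda$ and $\nu$ such that,
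up to $o(1/n)$,
\begin{align}
E[B_g]&=S+\frac{\lambda-\nu}{n\beta}+\frac{\nu}{n},\label{eq:law}\\
E[G_g]&=S+\frac{\lambda}{n\beta}+\frac{\nu}{n},\qquad
E[G_t]=S+\frac{\lambda}{n\beta}-\frac{\nu}{n}.\nonumber
\end{align}
Eliminating the constants gives one form of the equations of states,
\begin{equation}\label{eq:state}
E[B_g]=E[G_g]-\frac{1}{2\beta}\bigl(E[G_g]-E[G_t]\bigr)+o\Bigl(\frac1n\Bigr).
\end{equation}
The difference $E[G_g]-E[G_t]$ is the cost of overfitting, and $E[G_g]-E[B_g]$ is the
gain from averaging over the posterior. By eq.(\ref{eq:state}) the gain pays for the
cost if $\beta<1/2$. We shall see that this conclusion holds uniformly for
continuous data, but that it is false in general.

\section{Main Results}

\subsection{Arbitrary true distribution}

\begin{Theorem}\label{th:1}
Let $0<\beta\leq1/3$. There is a constant $c$, depending only on $\beta$, with the
following property. For every learning machine satisfying eq.(\ref{eq:b}), every
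prior, every true distribution, and every $n\geq1$,
\[
E[B_g]\leq S+C_*\Bigl\{U\Bigl(\frac{n}{C_*}\Bigr)+\frac{H(1/C_*)}{n}\Bigr\},
\qquad C_*=e^{cb}.
\]
\end{Theorem}

The resolution $1/C_*$ does not depend on $n$. Hence the last term is $O(1/n)$ for
every totally bounded machine, even one of infinite dimension.

\begin{Corollary}\label{cor:1}
Let $0<\beta\leq1/3$.\\
(1) If $W$ has $M\geq2$ elements and the prior is uniform, then
\[
\sup_qR_n\leq C\,\frac{\log M}{n},
\]
where $C$ depends only on $\beta$ and $b$.\\
(2) Under condition (P), $\sup_qR_n\leq C(\log n)/n$ for some $C$ and all $n\geq2$.\\
(3) Assume (P), that $W$ is a cube, and that the prior has a density between two
positive constants. If $L$ is analytic in a neighborhood of $W$, then
$R_n\leq C_q/n$ for some constant $C_q$.\\
(4) Let $W\subset{\bf R}^d$ be compact and assume eq.(\ref{eq:mass}). In place of
eq.(\ref{eq:b}), assume that a measurable function $b(x)$ satisfies
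\[
|\ell(x,w)-\ell(x,w')|\leq\min\{b(x),\;e^{b(x)}|w-w'|\}.
\]
Then for each $a>0$ there is $C$ such that $R_n\leq n^{-1}\exp(C\sqrt{\log n})$
for all $n\geq2$ and all $q$ with $E_X[\exp(b(X)^2/a^2)]\leq2$.
\end{Corollary}

The order in (1) is the optimal order of aggregation \cite{Lecue}. Part (4) covers
normal mixtures with fixed variances and three-layer $\tanh$ networks with gaussian
noise, for every subgaussian true distribution. In these machines one can take
$b(x)$ proportional to $1+|x|$.

\begin{Theorem}\label{th:2}
Let $\beta>1/3$. There is a learning machine consisting of two positive
distributions on $\{0,1\}$ such that, with the uniform prior,
\[
\limsup_{n\rightarrow\infty}\sqrt{n}\,\sup_qR_n>0 .
\]
\end{Theorem}

Therefore each of the statements (1) and (2) of Corollary \ref{cor:1} holds for all
machines if and only if $\beta\leq1/3$.

\subsection{Continuous true distribution}

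We say that {\it condition} (C) holds if (P) holds, ${\cal X}$ is a compact convex set
with nonempty interior in a Euclidean space, and $\log p(x|w)$ is of class $C^2$ in a
neighborhood of ${\cal X}\times W$. For $a>0$, let ${\cal Q}_a$ be the set of
probability densities on ${\cal X}$ such that $q(x)\geq a$ for all $x$.
They need not be smooth.

\begin{Theorem}\label{th:3}
Assume condition (C), and let $a>0$.\\
(1) If $0<\beta<1/2$, there is a constant $C$ such that
\[
R_n\leq C\Bigl\{U\Bigl(\frac nC\Bigr)+\frac1n\Bigr\}
\qquad(q\in{\cal Q}_a,\;n\geq1).
\]
In particular $\sup_{q\in{\cal Q}_a}R_n$ is at most of order $(\log n)/n$.\\
(2) Suppose that some $q_0\in{\cal Q}_{2a}$ has exactly $k$ distinct optimal
distributions, where $2\leq k<\infty$. If $\beta>1/2$, then
\[
\liminf_{n\rightarrow\infty}\sqrt{n}\sup_{q\in{\cal Q}_a}R_n>0 .
\]
\end{Theorem}

In (2) the set of optimal parameters may be infinite and singular; only the
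number of distributions is restricted. For each such machine the worst learning
curve changes its order at $\beta=1/2$. An example is given in Section 6.

\section{Preparation of Proof}

In this section $\beta>0$ is arbitrary. Lemmas \ref{lem:1}--\ref{lem:3} and the proof of
Theorem \ref{th:1} use only eq.(\ref{eq:b}) and $\ell(x,w_*)=0$. They never use that
$p(\cdot|w)$ integrates to one.

\subsection{Exact form of the equations of states}

We indicate the sample size by writing
\[
g_n=E[G_g]-S,\quad e_n=E[G_t]-S,\quad \Gamma_n=g_n-e_n,\quad u_n=U(n\beta/2).
\]
Following \cite{W-ren}, we use the generating function
\[
\Psi_n(t)=E[\log\langle e^{t\ell(X,w)}\rangle_n],\qquad v_n(t)=\Psi_n''(t).
\]
The value $v_n(t)\geq0$ is the expected variance of $\ell(X,\cdot)$ under the tilt of
$\rho_n$ by $t\ell(X,\cdot)$. The functional variance of \cite{W-reg,W-sing} has
expectation $nv_{n-1}(\beta)$.

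We have $\Psi_n(0)=0$, $\Psi_n(1)=-S-R_n$, and $\Psi_n'(0)=-S-g_n$. Tilting by
$\beta\ell(X,\cdot)$ adds $X$ to the training samples, so
$\Psi_n'(\beta)=-S-e_{n+1}$ by symmetry. Taylor's formula gives
\begin{align}
R_n&=g_n-\int_0^1(1-t)v_n(t)\,dt,\label{eq:gain}\\
A_n&\equiv\int_0^\beta v_n(t)\,dt=g_n-e_{n+1}.\label{eq:cost}
\end{align}

If $\rho'$ is the tilt of $\rho$ by $h$, then $d\rho'/d\rho\leq e^{\osc h}$. Since a
variance is the smallest mean square deviation from a constant,
\begin{equation}\label{eq:tilt}
e^{-\osc h}\Var_\rho f\leq\Var_{\rho'}f\leq e^{\osc h}\Var_\rho f .
\end{equation}
Hence $v_n(t)\leq e^{b|t-s|}v_n(s)$, and integration over $s$ gives
\begin{equation}\label{eq:vA}
e^{-\beta b}A_n/\beta\leq v_n(t)\leq e^{\beta b}A_n/\beta\qquad(0\leq t\leq\beta).
\end{equation}

The first lemma is a form of Catoni's localization \cite{Catoni07}. The use of the
symmetrized relative entropy in its proof is as in \cite{Aminian}.

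\begin{Lemma}\label{lem:1}
For $n\geq1$ and $0<\theta<1$,
\[
g_n\leq U(\theta n\beta)+\frac{\Gamma_n}{1-\theta},\qquad
E[\KL(\rho_n\|\pi_{n\beta})]\leq n\beta\,\Gamma_n .
\]
In particular $\Gamma_n\geq0$.
\end{Lemma}

In the next two lemmas $0<\eta<1$ is arbitrary, and
\begin{equation}\label{eq:C}
C=(e^b/\eta)^{c_0},\qquad H=H(1/C),
\end{equation}
where $c_0$ is a sufficiently large constant depending only on $\beta$. We may assume
$H<\infty$. Put
\[
\Delta_n=\eta(\Gamma_n+u_n)+C\Bigl(u_n^2+\frac Hn\Bigr).
\]

\begin{Lemma}\label{lem:2}
For $n\geq1$,
\[
|A_n-\Gamma_n|\leq\Delta_n,\qquad|\Gamma_{n+1}-\Gamma_n|\leq\Delta_n .
\]
\end{Lemma}

\subsection{Functional variance under a change of weight}

By eq.(\ref{eq:gain}) and eq.(\ref{eq:cost}), the relation (\ref{eq:state}) expresses that
$v_n(t)$ is nearly constant in $t$. The following weaker property holds for every
true distribution. It is the main step of this paper.

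\begin{Lemma}\label{lem:3}
For $n\geq1$ and $0\leq t\leq1$,
\[
v_{n-1}(t+\beta)\geq(1-\eta)\,v_n(t)-\frac{CH}{n}.
\]
\end{Lemma}

For continuous data $v_n(t)$ is indeed nearly constant.

\begin{Lemma}\label{lem:4}
Assume condition (C). Let $a>0$, $\eta>0$, and $T=\max(1,\beta)$. There are
$C',c'>0$ such that, for all $q\in{\cal Q}_a$, $n\geq1$, and $0\leq t\leq T$,
\[
|v_n(t)-v_n(0)|\leq\eta\,v_n(0)+C'e^{-c'n}.
\]
\end{Lemma}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:1}}

Put
\[
\gamma=1-3\beta+\frac{\beta}{2}e^{-\beta b},\qquad\eta=\frac{\gamma}{10}.
\]
Since $0<\beta\leq1/3$, we have $0<\gamma<1$. We bound the integral in
eq.(\ref{eq:gain}) from below, using only the intervals $[0,\beta]$ and $[\beta,2\beta]$.

On the first interval write $1-t=(1-\beta)+(\beta-t)$. By eq.(\ref{eq:vA}) and
Lemma \ref{lem:2},
\[
\int_0^\beta(1-t)v_n(t)dt
\geq\Bigl(1-\beta+\frac\beta2e^{-\beta b}\Bigr)A_n
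\geq\Bigl(1-\beta+\frac\beta2e^{-\beta b}\Bigr)\Gamma_n-\Delta_n .
\]

For the second interval, Lemma \ref{lem:2} and $u_{n+1}\leq u_n$ give
$\Delta_{n+1}\leq(1+\eta)\Delta_n\leq2\Delta_n$. Hence
$A_{n+1}\geq\Gamma_{n+1}-\Delta_{n+1}\geq\Gamma_n-3\Delta_n$. By Lemma \ref{lem:3} with
$n+1$ in place of $n$,
\[
\int_\beta^{2\beta}v_n(t)dt\geq(1-\eta)A_{n+1}-\frac{CH}{n}\geq\Gamma_n-4\Delta_n,
\]
where we used $\eta\Gamma_n+CH/n\leq\Delta_n$. On this interval $1-t\geq1-2\beta$.
Adding the two contributions,
\begin{equation}\label{eq:key}
\int_0^1(1-t)v_n(t)dt\geq(1+\gamma)\Gamma_n-5\Delta_n .
\end{equation}

Apply Lemma \ref{lem:1} with $\theta=\gamma/3$. Since $1/(1-\gamma/3)\leq1+\gamma/2$
for $0<\gamma\leq1$,
\begin{equation}\label{eq:gn}
g_n\leq U(\gamma\beta n/3)+(1+\gamma/2)\Gamma_n .
\end{equation}
Insert eq.(\ref{eq:key}) and eq.(\ref{eq:gn}) into eq.(\ref{eq:gain}). As $5\eta=\gamma/2$,
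the terms in $\Gamma_n$ cancel, and
\[
R_n\leq U(\gamma\beta n/3)+\frac\gamma2u_n+5C\Bigl(u_n^2+\frac Hn\Bigr).
\]
Here $u_n^2\leq bu_n$ and $u_n\leq U(\gamma\beta n/3)$. Because $\gamma\geq\beta e^{-b}/2$
and $b\geq1$, both $2+5Cb$ and $3/(\gamma\beta)$ are at most $e^{cb}$ for some $c$
depending only on $\beta$. The functions $U$ and $H(\cdot)$ are nonincreasing, so the
theorem follows.

\subsection{Proof of Corollary \ref{cor:1}}

In (1), $F(t)\leq\log M$ and $N(\epsilon)\leq M$, so eq.(\ref{eq:UF}) and Theorem \ref{th:1}
give the claim. Part (2) follows from eq.(\ref{eq:P}).

For (3) we use the following known fact \cite{Lin,W-book}. If $K$ is analytic near a
compact cube, nonnegative on it, not identically zero, and has a zero in it, then
the Lebesgue integral of $e^{-tK}$ over the cube is asymptotic to a positive multiple
of $t^{-\lambda}(\log t)^{m-1}$, for some $\lambda>0$ and some integer $m\geq1$.
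Thus $F(t)-F(t/2)$ is bounded, and $U(t)=O(1/t)$ by eq.(\ref{eq:UF}).
If $K\equiv0$, then $U\equiv0$.

For (4), put $b_n=\max(1,2a\sqrt{\log n})$ and ${\cal X}'=\{x;b(x)\leq b_n\}$. Its
complement has probability at most $2n^{-4}$. Let $q'$ be $q$ conditioned on ${\cal X}'$.
We apply Theorem \ref{th:1} to $q'$ and to the restriction of $\ell$ to ${\cal X}'$,
using eq.(\ref{eq:P}) with $\Lambda=e^{b_n}$. This gives
$R_n(q')\leq n^{-1}\exp(O(\sqrt{\log n}))$. Now
\[
R_n(q)=\sup_wE\bigl[\ell(X,w)-\log\langle e^{\ell(X,\cdot)}\rangle_n\bigr],
\]
and the integrand is bounded in absolute value by $b(X)$, with $E[b(X)^2]\leq a^2$.
Split the expectation according to whether all of $X,X_1,\ldots,X_n$ lie in ${\cal X}'$.
By the Cauchy--Schwarz inequality,
\[
R_n(q)\leq(R_n(q'))_++a\sqrt{2(n+1)n^{-4}},
\]
which proves (4).

\subsection{Proof of Theorem \ref{th:2}}

Since $\beta>1/3$,
\[
\sum_{j\geq1}(1-j\beta)_+=(1-\beta)_++(1-2\beta)_+<1 .
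\]
Choose an irrational $a\in(0,1)$ such that this sum is less than $1-a$, and put
$\sigma^2=a(1-a)$. For $\tau>0$, define two distributions on $\{0,1\}$ by
\[
p_1(x)=p_0(x)\,e^{\tau(a-x)} .
\]
There is a value $p_0(1)\in(0,1)$ for which both are normalized, because
$e^{\tau a}>1>e^{\tau(a-1)}$. For $z>0$ and large $n$, take the true distribution
$q_n(1)=a+z\sigma/\sqrt n$. Then $p_0$ is the optimal distribution.

Let $Y=na-\sum_iX_i$ and $\phi(y)=\tau^{-1}\log(1+e^{\tau y})$. The posterior odds of $p_1$
are $e^{\tau\beta Y}$, so
\[
\log\frac{\langle p(x|w)\rangle_n}{p_0(x)}=\tau\{\phi(\beta Y+a-x)-\phi(\beta Y)\}.
\]
Define $D(s)=(1-a)\phi(s)+a\phi(s-1)-\phi(s-a)$. Averaging over $x$ gives
\begin{equation}\label{eq:coin}
\frac{R_n}{\tau}=\frac{z\sigma}{\sqrt n}\,E[\phi(\beta Y+a)-\phi(\beta Y+a-1)]
-E[D(\beta Y+a)].
\end{equation}

Let $g$ be the standard normal density and $\bar\Phi(z)=\int_z^\infty g$.
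The variable $Y/(\sigma\sqrt n)$ converges in law to the normal distribution with mean
$-z$ and variance one. The function $\phi(s)-\phi(s-1)$ increases from $0$ to $1$.
Hence the first expectation in eq.(\ref{eq:coin}) tends to $\bar\Phi(z)$.

Since $a$ is irrational, there is a subsequence along which $na+a/\beta\rightarrow0$
modulo one. Along it, $\beta Y+a$ takes its values in $\beta({\bf Z}+\delta_n)$ with
$\delta_n\rightarrow0$. By the local limit theorem for the binomial distribution,
$\sigma\sqrt n\,P(\beta Y+a=\beta(j+\delta_n))$ is bounded uniformly in $j$ and $n$, and
tends to $g(z)$ for each $j$. The function $D$ is continuous and decays exponentially,
because
\begin{equation}\label{eq:soft}
0\leq\phi(y)-y_+\leq e^{-\tau|y|}/\tau .
\end{equation}
By dominated convergence, along the subsequence,
\begin{equation}\label{eq:coinlimit}
\sqrt n\,R_n\rightarrow\tau\sigma\{z\bar\Phi(z)-\kappa\,g(z)\},\qquad
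\kappa=\frac1{\sigma^2}\sum_{j\in{\bf Z}}D(j\beta).
\end{equation}

If $\phi(y)$ is replaced by $y_+$, then $D(s)$ becomes $\min\{(1-a)s,\,a(1-s)\}$ on $[0,1]$
and zero elsewhere. Therefore, by eq.(\ref{eq:soft}),
\[
\lim_{\tau\rightarrow\infty}\kappa\leq\frac1{1-a}\sum_{j\geq1}(1-j\beta)_+<1 .
\]
Fix $\tau$ so that $\kappa<1$. Since $z\bar\Phi(z)/g(z)\rightarrow1$ as $z\rightarrow\infty$,
we can then fix $z$ so that the limit in eq.(\ref{eq:coinlimit}) is positive.

\subsection{Proof of Theorem \ref{th:3}}

We first derive a uniform version of eq.(\ref{eq:state}). By Lemma \ref{lem:4}, for any
$\eta'>0$,
\[
\Bigl|\int_0^1(1-t)v_n(t)dt-\frac{A_n}{2\beta}\Bigr|\leq\eta'v_n(0)+C'e^{-c'n},
\]
because each of the two terms is within half of this bound from $v_n(0)/2$.
We bound $v_n(0)$ by eq.(\ref{eq:vA}) and replace $A_n$ by $\Gamma_n$ using
Lemma \ref{lem:2}. Under (P), the number $H$ is finite and independent of $q$.
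It follows that for every $\eta>0$ there is $C''$ such that
\begin{equation}\label{eq:uniform}
\Bigl|R_n-g_n+\frac{\Gamma_n}{2\beta}\Bigr|
\leq\eta\Gamma_n+C''\Bigl(u_n+\frac1n\Bigr)\qquad(q\in{\cal Q}_a,\;n\geq1).
\end{equation}

For (1), put $\gamma=\min\{1,1/(2\beta)-1\}>0$ and $\eta=\gamma/2$. Then eq.(\ref{eq:gn}) and
eq.(\ref{eq:uniform}) give $R_n\leq U(\gamma\beta n/3)+C''(u_n+1/n)$, as required.

For (2), let $\ell_1,\ldots,\ell_k$ be the functions $\ell(\cdot,w)$ of the optimal
distributions of $q_0$, let $W_j$ be the compact set of parameters giving $\ell_j$, and let
$E_0$ denote the expectation under $q_0$. For $i\neq j$, the function $\ell_i-\ell_j$ has
mean zero and positive variance under $q_0$. A real vector space is not a finite union
of hyperplanes. Hence the span of these differences contains a function $\chi$ for
which the $k$ numbers $E_0[\chi\ell_j]$ are distinct. Number the optimal distributions
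so that the largest value is at $j=1$. Choose $w_*\in W_1$, so that $\ell_1=0$.

Let $q_n=q_0(1+z\chi/\sqrt n)$ with $z>0$. This density belongs to ${\cal Q}_a$ for large
$n$. Under $q_n$,
\begin{equation}\label{eq:Ln}
\sqrt n\,L_n(w)=\sqrt n\,L^0(w)+z\mu(w)-\Xi_n(w),
\end{equation}
where
\[
L^0(w)=-E_0[\ell(X,w)],\quad\mu(w)=-E_0[\chi(X)\ell(X,w)],\quad\Xi_n=\sqrt n(L-L_n).
\]
The function $L^0$ is continuous and nonnegative, and its zero set is $\bigcup_jW_j$.
The function $\mu$ is continuous and equals a constant $\mu_j$ on $W_j$, with $\mu_1=0$
and $\mu_j>0$ for $j\geq2$.

By Hoeffding's inequality, $\Xi_n$ has subgaussian increments with respect to
$\Lambda|w-w'|$, and $\Xi_n(w_*)=0$. The chaining inequality \cite[Section 2.2]{VW} shows
that $\Xi_n$ is tight in $C(W)$ and that $E[\sup|\Xi_n|^2]$ is bounded. By Lindeberg's
theorem, $\Xi_n$ converges in law to a centered gaussian process $\Xi$ with the covariance
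of $\ell(X,\cdot)$ under $q_0$. It has a single value $\Xi^j$ on $W_j$, and $\Xi^1=0$.
The index $J$ which maximizes $\Xi^j-z\mu_j$ is almost surely unique.

The posterior is a function of $\Xi_n$, so by Skorokhod's representation we may assume
that $\Xi_n\rightarrow\Xi$ uniformly, almost surely. By eq.(\ref{eq:Ln}) and compactness,
$\min\sqrt nL_n\rightarrow z\mu_J-\Xi^J$. The minimum outside any open neighborhood of $W_J$
has a strictly larger lower limit. Moreover, eq.(\ref{eq:P}) applied to the empirical
distribution gives
\[
0\leq\langle L_n\rangle_n-\min L_n\leq O((\log n)/n)
\]
with a nonrandom constant. By Markov's inequality, the posterior probability of every
neighborhood of $W_J$ tends to one. Thus $\langle\Xi_n\rangle_n\rightarrow\Xi^J$ and
$\sqrt n\langle L_n\rangle_n\rightarrow z\mu_J-\Xi^J$. Both sequences are bounded in absolute
value by $\sup|\Xi_n|$ plus a constant, so they are uniformly integrable. With
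$m_z=E[\Xi^J-z\mu_J]$, we obtain
\[
\sqrt n\,E[G_t]\rightarrow-m_z,\qquad\sqrt n\,\Gamma_n\rightarrow m_z+zE[\mu_J].
\]
Since $S\leq L(w_*)=0$, we have $g_n\geq E[G_t]+\Gamma_n$. Also $u_n=O((\log n)/n)$.
Letting $n\rightarrow\infty$ and then $\eta\rightarrow0$ in eq.(\ref{eq:uniform}),
\begin{equation}\label{eq:lower}
\liminf_{n\rightarrow\infty}\sqrt n\,R_n(q_n)
\geq\Bigl(1-\frac1{2\beta}\Bigr)zE[\mu_J]-\frac{m_z}{2\beta}.
\end{equation}

Let $P_z=P(J\neq1)>0$. Then $E[\mu_J]\geq P_z\min_{j\geq2}\mu_j$. A centered gaussian
variable $Z$ satisfies $E[(Z-y)_+]\leq\Var(Z)P(Z>y)/y$ for $y>0$, by the standard bound
$g(u)\leq(u+1/u)\bar\Phi(u)$. Therefore
\[
m_z\leq\sum_{j\geq2}E[(\Xi^j-z\mu_j)_+]
\leq\frac{P_z}{z}\sum_{j\geq2}\frac{\Var(\Xi^j)}{\mu_j}.
\]
If $\beta>1/2$, the right side of eq.(\ref{eq:lower}) is thus positive for large $z$.
This proves (2).

\section{Discussion}

We comment on the origin of the two constants, on the price of tempering, and on the
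limits of the results.

First, the cost of overfitting is $\int_0^\beta v_n$, and the gain from averaging is
$\int_0^1(1-t)v_n$. With continuous data $v_n$ is nearly constant, so the ratio of gain to
cost is $1/(2\beta)$. With discrete data the posterior log odds can be confined to a
lattice, and $v_n$ can concentrate near the points $\beta,2\beta,\ldots$. The ratio is then
about $\sum_{j\geq1}(1-j\beta)_+$, which equals one at $\beta=1/3$. Lemma \ref{lem:3} shows that
a peak in the first interval must recur in the second.

This recurrence is invisible to an argument that treats each omitted sample
separately, such as that of \cite{HRW}. For the log loss, such an argument needs
$\psi(1)\geq\psi'(\beta)$, where $\psi(t)=\log\int e^{t\ell}d\rho$ and $\rho$ is arbitrary.
If $\rho$ gives a small mass to $\ell=-b$ and the rest to $\ell=0$, this forces
$be^{-\beta b}\geq1-e^{-b}$. Then $\beta$ is at most about $(\log b)/b$.

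Second, the price of taking $\beta=1/3$ is small whenever eq.(\ref{eq:law}) applies. The
excess loss is then $(3\lambda-2\nu)/n+o(1/n)$. In the regular and parametrizable case
$\lambda=\nu=d/2$, so nothing is lost at order $1/n$. This agrees with \cite{MFFK}, where
the temperature is shown to have little effect on prediction when the posterior
concentrates at one point. Theorems \ref{th:2} and \ref{th:3} show that near a tie between
optimal distributions it determines the order of the learning curve.

\vskip3mm\noindent
{\bf Example.} Let $x\in[-1,1]$ and $w\in[-2,2]$, with the uniform prior, and
\[
p(x|w)\propto\exp\{wx+(w^2-1)(3x^2-1)\}.
\]
Condition (C) holds. For the uniform density $q_0$, the loss $L(w)$ is, up to a constant,
the logarithm of the normalizing integral. It is even and analytic. The integral is
about $2.74$ at $w=0$ and $2.35$ at $w=1$. So the minimizers form finitely many pairs
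$\pm w\neq0$, which give distinct distributions. By Theorem \ref{th:3}, the worst excess
loss over all densities $q\geq1/4$ is at most of order $(\log n)/n$ for $\beta<1/2$. It is at
least of order $1/\sqrt n$ for $\beta>1/2$, in particular for ordinary Bayes prediction.
\vskip3mm

Third, our bounds concern expectations. The constant in Theorem \ref{th:1} is exponential
in $b$, and we do not know whether this is necessary. The value $1/3$ is the threshold
over all machines. The coins in Theorem \ref{th:2} need a large $b$ when $\beta$ is close to
$1/3$, and a particular machine may allow a larger $\beta$. For continuous data, the order
of the worst learning curve at $\beta=1/2$ itself is not determined here.

\section{Conclusion}

We proved that Bayes prediction attains the fast rate for every true distribution, and
for all finite or Lipschitz parametric machines with bounded log likelihood ratios, if
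and only if the inverse temperature is at most $1/3$. For smooth machines and continuous
data with a positive density, the critical value is $1/2$. Both values come from
comparing the two integrals in the exact form of the equations of states.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:1}}

Up to an additive constant, $\log(d\rho_n/d\pi_t)=tL-n\beta L_n$. Hence
\[
\KL(\rho_n\|\pi_t)+\KL(\pi_t\|\rho_n)=\int(tL-n\beta L_n)\,d(\rho_n-\pi_t).
\]
The measure $\pi_t$ is not random, so the expectation of the right side is
\[
t\{g_n-U(t)\}-n\beta\{e_n-U(t)\}.
\]
For $t=n\beta$ this equals $n\beta\Gamma_n$, which gives the second inequality.
For $t=\theta n\beta$, its nonnegativity reads $e_n-\theta g_n\leq(1-\theta)U(t)$.
Substituting $e_n=g_n-\Gamma_n$ gives the first.

\subsection{Proof of Lemma \ref{lem:2}}

Let $D=|g_{n+1}-g_n|+|e_{n+1}-e_n|$. By eq.(\ref{eq:cost}), $A_n-\Gamma_n=e_n-e_{n+1}$.
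It therefore suffices to prove $D\leq\Delta_n$. Put
\[
\xi=L_n-L,\qquad Q=E[\langle K^2+\xi^2\rangle_n].
\]

\noindent{\it Step 1: reduction to $Q$.}
Let $r=d\rho_{n+1}/d\rho_n$. By symmetry of the samples,
$E[\langle L_{n+1}\rangle_{n+1}]=E[\langle L_n\rangle_{n+1}]$. Hence
\[
g_{n+1}-g_n=E[\Cov_{\rho_n}(K,r)],\qquad e_{n+1}-e_n=E[\Cov_{\rho_n}(K+\xi,r)].
\]
The function $r$ is proportional to $e^{\beta\ell(X_{n+1},w)}$ and is at most $e^{\beta b}$. Thus
\[
|r(w)-r(w')|\leq\beta e^{\beta b}|\ell(X_{n+1},w)-\ell(X_{n+1},w')|.
\]
With eq.(\ref{eq:vA}), this gives
$E[\Var_{\rho_n}r]\leq\beta^2e^{2\beta b}v_n(0)\leq\beta e^{3\beta b}A_n$.
By the Cauchy--Schwarz inequality,
\[
D\leq3\sqrt{\beta e^{3\beta b}A_nQ}\leq\frac\eta4A_n+\frac{9\beta e^{3\beta b}}{\eta}Q .
\]
Since $A_n\leq\Gamma_n+D$,
\begin{equation}\label{eq:DQ}
D\leq\frac\eta3\Gamma_n+\frac{12\beta e^{3\beta b}}{\eta}Q .
\end{equation}

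\noindent{\it Step 2: the term $\xi^2$.}
Let $0<\epsilon\leq1$, and take a partition into $N(\epsilon)$ cells of diameter at most
$\epsilon$. Choose one point in each cell, and let $\bar w$ be the chosen point of the cell
containing $w$. Put
\[
Z=\max_w|\xi(\bar w)|,\qquad\zeta(w)=\xi(w)-\xi(\bar w).
\]
Then $|\zeta|\leq2\epsilon$. If $Y$ is the centered average of $n$ independent variables with
values in $[-s,s]$, Hoeffding's lemma implies $E[\exp(nY^2/(4s^2))]\leq\sqrt2$.
With $s=b$, Jensen's inequality gives
\[
E[Z^2]\leq4b^2H(\epsilon)/n .
\]
Next take $s=\epsilon$, and apply
$\langle f\rangle_n\leq\KL(\rho_n\|\pi_{n\beta})+\log\int e^fd\pi_{n\beta}$ to
$f=n\zeta^2/(4\epsilon^2)$. By Lemma \ref{lem:1} and Jensen's inequality,
$E[\langle\zeta^2\rangle_n]\leq4\epsilon^2(\beta\Gamma_n+1/n)$. Consequently,
\[
E[\langle\xi^2\rangle_n]\leq8\beta\epsilon^2\Gamma_n+16b^2H(\epsilon)/n .
\]

\noindent{\it Step 3: the term $K^2$.}
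Let $t=n\beta/2$. The posterior is the tilt of $\pi_t$ by $-tK-2t\xi$, and
$|\xi|\leq Z+2\epsilon$. By Jensen's inequality, the normalizing constant of this tilt is at
least $\exp(-tu_n-2t(Z+2\epsilon))$. Therefore
\begin{equation}\label{eq:tail}
\rho_n(K>u_n+4Z+8\epsilon+s)\leq e^{-n\beta s/2}\qquad(s\geq0).
\end{equation}
So $K_1=(K-u_n-4Z-8\epsilon)_+$ satisfies $\langle K_1^2\rangle_n\leq8/(n\beta)^2$.
If $K>16\epsilon$, then $K\leq2(u_n+4Z+K_1)$. In all cases,
\[
K^2\leq16\epsilon K+12(u_n^2+16Z^2+K_1^2).
\]
Lemma \ref{lem:1} with $\theta=1/2$ gives $E[\langle K\rangle_n]=g_n\leq u_n+2\Gamma_n$.

Combining Steps 2 and 3, we find a constant $c_1$ depending only on $\beta$ such that
\[
Q\leq c_1\{\epsilon(\Gamma_n+u_n)+u_n^2+b^2H(\epsilon)/n\}.
\]
Take $\epsilon=1/C$. If $c_0$ in eq.(\ref{eq:C}) is large enough, then
$C\geq24c_1\beta b^2e^{3\beta b}/\eta^2$, and eq.(\ref{eq:DQ}) gives $D\leq\Delta_n$.

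\subsection{Proof of Lemma \ref{lem:3}}

Fix $t\in[0,1]$. For a probability measure $\rho$ on $W$, let $\sigma(x,\rho)$ be the
variance of $\ell(x,\cdot)$ under the tilt of $\rho$ by $t\ell(x,\cdot)$. By symmetry of the
samples,
\begin{equation}\label{eq:two}
v_n(t)=E[\sigma(X,\rho_n)],\qquad
v_{n-1}(t+\beta)=E\Bigl[\frac1n\sum_{i=1}^n\sigma(X_i,\rho_n)\Bigr].
\end{equation}
We must therefore compare the test and training averages of one nonnegative function.

\vskip2mm\noindent{\it Step 1: finitely many posterior draws.}
Let $k=\lceil9e^{5b}/\eta\rceil$, $m=k+2$, and ${\bf w}=(w_1,\ldots,w_m)$. With
$a(w)=e^{t\ell(x,w)}$, define
\[
f(x,{\bf w})=
\frac{a(w_{k+1})\,a(w_{k+2})\,\{\ell(x,w_{k+1})-\ell(x,w_{k+2})\}^2}
{2\,\bigl\{\frac1k\sum_{j=1}^ka(w_j)\bigr\}^2}.
\]
Then $0\leq f\leq B\equiv b^2e^{2b}$. Let $w_1,\ldots,w_m$ be independent with law $\rho$, and
put $Y=\frac1k\sum_{j\leq k}a(w_j)/\int a\,d\rho$. The numerator and the denominator of $f$ are
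independent, so
\[
\int f(x,{\bf w})\,d\rho^m=\sigma(x,\rho)\int Y^{-2}d\rho^m .
\]
The variable $Y$ has mean one and variance at most $e^b/k$, and $Y\geq e^{-b}$.
By Jensen's inequality and Taylor's formula, the last integral lies between $1$ and
$1+3e^{5b}/k$. Hence, for all $x$ and $\rho$,
\begin{equation}\label{eq:replica}
\sigma(x,\rho)\leq\int f(x,{\bf w})\,d\rho^m\leq e^{\eta/3}\sigma(x,\rho).
\end{equation}

\noindent{\it Step 2: draws from prescribed cells.}
Steps 2 and 3 adapt the stability and counting arguments of adaptive data analysis
\cite{Dwork}. Take a partition into $N=N(\epsilon)$ cells of diameter at most
$\epsilon=1/C$, and discard the cells of prior probability zero. For $c_0$ large,
$2m\beta\epsilon\leq\eta/3$.

Fix a sequence ${\bf c}=(c_1,\ldots,c_m)$ of cells. Let $P_{\bf c}$ be the law under which
$X_1,\ldots,X_n$ are independent with law $q$ and, given them, the $w_j$ are independent with
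laws $\rho_n(\cdot\,|\,c_j)$. Replacing one sample tilts $\rho_n(\cdot\,|\,c_j)$ by a function
whose oscillation on $c_j$ is at most $2\beta\epsilon$. Hence the conditional density of
${\bf w}$ with respect to $\varphi^m$ changes by a factor of at most
$e^{2m\beta\epsilon}\leq e^{\eta/3}$.

By Bayes' formula, the density of $(X_1,\ldots,X_n)$ given ${\bf w}$, with respect to $q^n$,
also changes by at most this factor when one coordinate is changed. The property is
preserved when $x_{i+1},\ldots,x_n$ are integrated out. So, under $P_{\bf c}$, the density of
$X_i$ given ${\bf w},X_1,\ldots,X_{i-1}$ is at least $e^{-\eta/3}$ with respect to $q$.

Let $s=\eta/(3B)$ and $\bar f({\bf w})=E_X[f(X,{\bf w})]$. Using $1-e^{-y}\geq ye^{-y}$, we get
\begin{align*}
E_{\bf c}[e^{-sf(X_i,{\bf w})}\,|\,{\bf w},X_1,\ldots,X_{i-1}]
&\leq1-e^{-\eta/3}E_X[1-e^{-sf(X,{\bf w})}]\\
&\leq\exp\{-se^{-2\eta/3}\bar f({\bf w})\}.
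\end{align*}
Applying this for $i=n,n-1,\ldots,1$ gives $E_{\bf c}[e^{s\Theta}]\leq1$, where
\[
\Theta=ne^{-2\eta/3}\bar f({\bf w})-\sum_{i=1}^nf(X_i,{\bf w}).
\]

\noindent{\it Step 3: summation over the cells.}
Now draw $w_1,\ldots,w_m$ independently from $\rho_n$ itself. Since
$\rho_n\leq\sum_c\rho_n(\cdot\,|\,c)$, the joint law of the samples and ${\bf w}$ is at most
$\sum_{\bf c}P_{\bf c}$. Thus $E[e^{s\Theta}]\leq N^m$, and by Jensen's inequality
$E[\Theta]\leq(m/s)\log N$. By eq.(\ref{eq:two}) and eq.(\ref{eq:replica}),
\[
e^{-2\eta/3}v_n(t)-e^{\eta/3}v_{n-1}(t+\beta)\leq\frac{m\log N}{sn}.
\]
For $c_0$ large, $m/s\leq C$. Dividing by $e^{\eta/3}$ and using $e^{-\eta}\geq1-\eta$ proves
the lemma.

\subsection{Proof of Lemma \ref{lem:4}}

Write $\ell_y=\ell(y,\cdot)$. Fix $x\in{\cal X}$. For a bounded nonrandom function $h$ on $W$,
let ${\cal V}_n(h)\in[0,b^2]$ be the variance of $\ell_x$ under the tilt of $\rho_n$ by $h$, and
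put $M_n(h)=E[{\cal V}_n(h)]$. Then $v_n(t)$ is the average of $M_n(t\ell_x)$ over $x$ with
respect to $q$.

We write $M\approx_\delta M'$ if each of the two quantities is at most $e^\delta$ times the
other plus $C'e^{-c'n}$. Here $C',c'>0$ may depend on $\delta$, $\beta$, $a$, the machine, and the
prior, but not on $n$, $q$, $t$, $h$, or any point of ${\cal X}$. Along a chain of fixed length
the indices $\delta$ add up. It suffices to show $M_n(t\ell_x)\approx_{6\delta}M_n(0)$ for
every $\delta>0$.

\vskip2mm\noindent{\it Step 1: moving one sample.}
We claim that, for every $\delta>0$ and $y\in{\cal X}$,
\begin{equation}\label{eq:plant}
M_n(h)\approx_\delta M_{n-1}(h+\beta\ell_y).
\end{equation}
Let $O$ be the intersection of ${\cal X}$ with a ball around $y$. Choose the radius,
independently of $y$, so that $\beta\osc(\ell_{y'}-\ell_y)\leq\delta/2$ for $y'\in O$. Since
${\cal X}$ is convex and $q\geq a$, the probability $q(O)$ is bounded below uniformly. Let $N_O$
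be the number of training samples in $O$. By symmetry,
\[
E\Bigl[{\cal V}_n(h)\frac{N_O}{nq(O)}\Bigr]=E[{\cal V}_n(h)\,|\,X_n\in O].
\]
By eq.(\ref{eq:tilt}), the right side is within a factor $e^{\delta/2}$ of
$M_{n-1}(h+\beta\ell_y)$. The ratio $N_O/(nq(O))$ is uniformly bounded. By Hoeffding's
inequality it lies in $[e^{-\delta/2},e^{\delta/2}]$ outside an event of exponentially small
probability. This proves eq.(\ref{eq:plant}). Using it twice, for all $y,y'\in{\cal X}$,
\begin{equation}\label{eq:move}
M_n(h+\beta\ell_{y'}-\beta\ell_y)\approx_\delta M_{n-1}(h+\beta\ell_{y'})\approx_\delta M_n(h).
\end{equation}

\noindent{\it Step 2: a fractional weight as a sum of moves.}
Divide ${\cal X}$ into finitely many small pieces and round their probabilities. This gives an
integer $J_1\geq T/\beta$, independent of $q$, and points $y_1,\ldots,y_{J_1}$ such that
\[
\sup_w\Bigl|L(w)+\frac1{J_1}\sum_{i=1}^{J_1}\ell_{y_i}(w)\Bigr|\leq\frac\delta T .
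\]
Put $s=t/(\beta J_1)\in[0,1]$. Then $t(\ell_x+L)$ is uniformly within $\delta$ of
$\beta\sum_is(\ell_x-\ell_{y_i})$. Let $y_i(u)=y_i+u(x-y_i)$. The second derivatives of $\ell$ in
$x$ are bounded, so Taylor's formula gives, uniformly in all variables,
\[
s(\ell_x-\ell_{y_i})=\sum_{j=0}^{J_2-1}
\bigl\{\ell_{y_i((j+s)/J_2)}-\ell_{y_i(j/J_2)}\bigr\}+O(1/J_2).
\]
For a large fixed $J_2$, the function $t(\ell_x+L)$ is therefore uniformly within $2\delta$ of a
sum of $J_1J_2$ functions of the form $\beta(\ell_{y'}-\ell_y)$. Apply eq.(\ref{eq:move}) to each
of them with $\delta/(2J_1J_2)$ in place of $\delta$, and apply eq.(\ref{eq:tilt}) to the
remainder. Since $L-K$ is constant,
\[
M_n(t\ell_x+tK)\approx_{5\delta}M_n(0).
\]

\noindent{\it Step 3: removing $tK$.}
Let $K'=\min(K,\delta/T)$. By eq.(\ref{eq:tilt}), $M_n(t\ell_x)\approx_\delta M_n(t\ell_x+tK')$.
The functions $t\ell_x+tK$ and $t\ell_x+tK'$ are uniformly bounded and agree on
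$\{K\leq\delta/T\}$. Hence $|M_n(t\ell_x+tK)-M_n(t\ell_x+tK')|$ is at most a constant times
$E[\rho_n(K>\delta/T)]$.

Use eq.(\ref{eq:tail}) with $s=\epsilon=\min\{1,\delta/(14T)\}$. By eq.(\ref{eq:P}),
$u_n\leq\epsilon$ for all large $n$, uniformly in $q$. By Hoeffding's inequality,
$P(Z>\epsilon)\leq2N(\epsilon)\exp(-n\epsilon^2/(2b^2))$. So $E[\rho_n(K>\delta/T)]$ is
exponentially small, uniformly in $q$. Together with Step 2 this gives
$M_n(t\ell_x)\approx_{6\delta}M_n(0)$. Averaging over $x$ and choosing $\delta$ with
$e^{6\delta}\leq1+\eta$ proves the lemma.

\begin{thebibliography}{99}

\bibitem{Aminian}
G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell,
``An exact characterization of the generalization error for the Gibbs algorithm,''
Advances in Neural Information Processing Systems 34, 2021.

\bibitem{Catoni04}
O. Catoni, {\it Statistical Learning Theory and Stochastic Optimization},
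Lecture Notes in Mathematics 1851, Springer, 2004.

\bibitem{Catoni07}
O. Catoni, {\it PAC-Bayesian Supervised Classification: The Thermodynamics of
Statistical Learning}, IMS Lecture Notes 56, 2007.

\bibitem{Dwork}
C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth,
``Generalization in adaptive data analysis and holdout reuse,''
Advances in Neural Information Processing Systems 28, 2015.

\bibitem{GK}
P. Gr\"unwald and W. Kot{\l}owski,
``Bounds on individual risk for log-loss predictors,''
Conference on Learning Theory (open problem), 2011.

\bibitem{GvO}
P. Gr\"unwald and T. van Ommen,
``Inconsistency of Bayesian inference for misspecified linear models, and a proposal
for repairing it,'' Bayesian Analysis, 12, 1069--1103, 2017.

\bibitem{HRW}
M. M. H{\o}gsgaard, P. Rebeschini, and T. Wegel,
``Aggregation with exponential weights is optimal in expectation,''
arXiv:2607.02247, 2026.

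\bibitem{Lecue}
G. Lecu\'e, ``Lower bounds and aggregation in density estimation,''
Journal of Machine Learning Research, 7, 971--981, 2006.

\bibitem{LM}
G. Lecu\'e and S. Mendelson,
``On the optimality of the aggregate with exponential weights for low temperatures,''
Bernoulli, 19, 646--675, 2013.

\bibitem{Lin}
S. Lin, ``Ideal-theoretic strategies for asymptotic approximation of marginal
likelihood integrals,'' Journal of Algebraic Statistics, 8, 2017.

\bibitem{MFFK}
Y. McLatchie, E. Fong, D. T. Frazier, and J. Knoblauch,
``Predictive performance of power posteriors,'' arXiv:2408.08806, 2024.

\bibitem{MVZ}
J. Mourtada, T. Va\v{s}kevi\v{c}ius, and N. Zhivotovskiy,
``Local risk bounds for statistical aggregation,'' arXiv:2306.17151, 2023.

\bibitem{NW}
S. Nagayasu and S. Watanabe,
``Asymptotic behavior of free energy when optimal probability distribution is not
unique,'' arXiv:2012.08338, 2020.

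\bibitem{VW}
A. W. van der Vaart and J. A. Wellner,
{\it Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{W-book}
S. Watanabe, {\it Algebraic Geometry and Statistical Learning Theory},
Cambridge University Press, 2009.

\bibitem{W-sing}
S. Watanabe, ``Equations of states in singular statistical estimation,''
Neural Networks, 23, 20--34, 2010.

\bibitem{W-reg}
S. Watanabe, ``Equations of states in statistical learning for a nonparametrizable
and regular case,'' arXiv:0906.0211, 2009.

\bibitem{W-ren}
S. Watanabe, ``Asymptotic learning curve and renormalizable condition in statistical
learning theory,'' Journal of Physics: Conference Series, 233, 012014, 2010.

\bibitem{Yang}
Y. Yang, ``Mixing strategies for density estimation,''
Annals of Statistics, 28, 75--87, 2000.

\end{thebibliography}

\end{document}
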